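# An Elementary Stability Proof for a Fixed-Rate Greedy Link Scheduler with Multiple Access and Broadcast Channels

Claude

*Autonomous unpublished manuscript*

## Abstract

Broadcast and multiple access channels let two edges of a wireless network be active together at reduced rates. Sridharan, Koksal and Uysal-Biyikoglu proposed the Multiuser Greedy Maximum Weight (MGMW) scheduler for such networks. Their main theorem says that, with fixed multiuser rates and single-hop i.i.d. traffic, MGMW stabilizes every arrival rate strictly inside the capacity region scaled by the multiuser local pooling factor. We give a short discrete-time proof that replaces the theory of fluid limits by a pigeonhole argument. It also bounds the queues on every sample path. As the original proof requires, the pooling factor accounts for all schedules chosen near ties; with exact ties alone, we show that the theorem is false. We also prove the companion instability result under two conditions implicit in its original construction, and show that one of them cannot be dropped.

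## I. INTRODUCTION

A link scheduler decides, in each time slot, which links of a wireless network transmit. The maximum weight scheduler of [2] stabilizes the interior of the capacity region $\Lambda$, but it is expensive to compute. Greedy schedulers are cheap, and one would like to know how much of $\Lambda$ they retain.

For point-to-point links, Dimakis and Walrand [3] showed that greedy scheduling is throughput optimal under a condition called local pooling. Joo, Lin and Shroff [4] measured its efficiency on arbitrary graphs by a local pooling factor, and Li, Boyaci and Xia [5] found larger regions of stability. Sridharan, Koksal and Uysal-Biyikoglu [1] extended the theory to two-user broadcast and multiple access channels. Their main result [1, Theorem 1] is that the efficiency ratio of fixed-rate MGMW is at least the multiuser local pooling factor $\sigma_M^L$.

These stability proofs all follow the route of [3]. One constructs fluid limits and, at times of differentiability, isolates the heaviest links that grow fastest. One then carries the scheduling rule over to the limit, a step that [1] omits with a reference to [4]. Finally, Dai's theorem [6] transfers stability back to the queues.

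In this paper we prove the main theorem of [1] without these steps. Given the current queues, the pigeonhole principle supplies a time scale $\tau$ on which any two link weights are either almost tied or far apart. Over the preceding $\tau$ slots, the same group of links was therefore heaviest. By local pooling, some link of the group lost weight at a linear rate during those slots. That link is still almost the heaviest, so the maximum weight has fallen.

The use of the maximum weight as a Lyapunov function comes from [3] and [1], and choosing an empty scale by pigeonhole is a standard device. Our contribution is the backward step on that scale. The resulting sample path bound resembles one proved in [7] for the maximum weight scheduler, where the proof uses that scheduler's subgradient structure. Fluid models were used to obtain stability under adversarial traffic in [8].

Section II describes the model and Section III states the results. Section IV gives two examples that explain their hypotheses. The proofs are in the appendices and use no result of [1]–[8]. We do not treat the variable-rate scheduler of [1].

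## II. SYSTEM MODEL

We use the fixed-rate, single-hop model of [1]. The network has a finite set $\mathcal E$ of edges. Edge $j$ has a queue, a capacity $c_j>0$, and disjoint main and secondary interference sets $X_j$ and $Y_j$. Both interference relations are symmetric.

The set $\mathcal L$ of links consists of the *point-to-point links* $j\in\mathcal E$ and the *multiuser links* $(k,l)$ with $l\in Y_k$. A multiuser link serves its two edges at rates satisfying

$$0<c_{kl}<c_k,\qquad 0<c_{lk}<c_l,\qquad \frac{c_{kl}}{c_k}+\frac{c_{lk}}{c_l}>1. \tag{1}$$

With $e_j$ the unit vectors of $\mathbb R^{\mathcal E}$, the service vectors of the links are

$$a_j=c_je_j,\qquad a_{(k,l)}=c_{kl}e_k+c_{lk}e_l .$$

Two distinct links *conflict* if one contains an edge $j$ and the other contains an edge of $\{j\}\cup X_j\cup Y_j$. A *schedule* is a maximal conflict-free set $S$ of links, and its *rate vector* is $\sum_{m\in S}a_m$. Let $\mathsf R$ be the set of rate vectors. The capacity region is

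$$\Lambda=\{\lambda\succeq0:\ \lambda\preceq\phi\text{ for some }\phi\in Co(\mathsf R)\},$$

where $Co$ denotes the convex hull and $\preceq$ is componentwise. Norms and distances are Euclidean.

A *state* is a vector $q\succeq 0$ of queue lengths. In slot $t$ the scheduler sees the state $Q(t)$ and selects $r(t)\in\mathsf R$. The queues then evolve by

$$Q(t+1)=Q(t)-d(t)+A(t+1),\qquad d_j(t)=\min\{Q_j(t),r_j(t)\}. \tag{2}$$

The initial state is arbitrary. Unless stated otherwise, the arrival vectors $A(t)\succeq0$ are i.i.d. with finite mean $\lambda$. Their coordinates may be correlated.

We call the network *stable* if, for every $\eta\in(0,1)$, there is a bounded set $B$ of states with two properties:

(S1) The first time $t\ge1$ with $Q(t)\in B$ has finite mean from every initial state, and this mean is bounded over initial states in $B$.

(S2) $\limsup_{n}\frac1n\sum_{t<n}\mathbb P(Q(t)\notin B)\le\eta$ from every initial state.

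When $Q$ is an irreducible Markov chain on integer vectors, $B$ contains finitely many of its states, and (S1) is positive recurrence.

## III. MULTIUSER GREEDY MAXIMUM WEIGHT (MGMW) ALGORITHM

The *weight* of link $m$ is the linear function $W_m(q)=\langle a_m,q\rangle$, and we write $M(q)=\max_mW_m(q)$. MGMW scans the links in order of decreasing weight and accepts each link that conflicts with none accepted before. In a tie, point-to-point links precede multiuser links. Remaining ties are broken by any rule that does not anticipate future arrivals. Thus the set of vectors that MGMW can choose at $q$ depends only on how $q$ ranks the links, ties included.

### A. Performance Characterization of MGMW

The *efficiency ratio* $\gamma^*$ is the supremum of the $\gamma$ such that MGMW is stable for all i.i.d. arrivals with mean in $\gamma\Lambda$.

For a state $p\neq0$, let $L(p)=\{m:W_m(p)=M(p)\}$. Sets of this form are the *candidate maximum weight (MW) subsets*. For such a set $L$, let $\mathcal E_L$ be the set of edges in its links, and let $\mathsf R_L$ be the set of rate vectors of the subnetwork on $\mathcal E_L$. We extend vectors on $\mathcal E_L$ by zeros when needed. Two facts follow from (1).

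(F1) If $j\in\mathcal E_{L(p)}$, then $p_j>0$. Indeed, $M(p)>0$, and a multiuser link with exactly one empty queue is lighter than the point-to-point link on its other edge.

(F2) If $l\in Y_k$, the point-to-point links $k$ and $l$ are not both in $L(p)$. Otherwise $(k,l)$ would weigh more than $M(p)$.

**Definition 1.** Let $G(p)$ be the set of rate vectors that MGMW can choose at some state in every neighbourhood of $p$. Let $\tilde{\mathsf R}_L$ consist of the restrictions to $\mathcal E_L$ of the vectors in $G(p)$, over all $p$ with $L(p)=L$. The set $L$ satisfies *$\sigma$-local pooling* if, for all $\mu\in Co(\mathsf R_L)$ and $\nu\in Co(\tilde{\mathsf R}_L)$,

$$\sigma W_m(\mu)<W_m(\nu)\quad\text{for some }m\in L.$$

The *multiuser local pooling factor* $\sigma_M^L$ is the supremum of the $\sigma$ for which every candidate MW subset satisfies $\sigma$-local pooling.

The displayed inequality combines conditions (i) and (ii) of [1, Definition 3]. There, $\tilde{\mathsf R}_L$ is described in words, as what MGMW can choose when the links of $L$ have maximum weight. The proof in [1, Appendix A] needs this set to contain the restriction of every vector chosen arbitrarily near such a state. Definition 1 takes the smallest set with that property.

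A larger set, such as the one obtained by allowing every tie-breaking order, can only lower $\sigma_M^L$, so Theorem 1 below covers those readings too. Admitting exact ties alone, with the priority rule, makes the theorem false (Section IV-A). The source also treats all the restrictions as members of $\mathsf R_L$. They need not be, since a link outside $\mathcal E_L$ can block an edge inside it. We keep them all and do not use that inclusion.

**Theorem 1.** *Every $\lambda\in\sigma\Lambda$ with $\sigma<\sigma_M^L$ satisfies*

$$\max_{m\in L(p)}W_m(\nu-\lambda)>0\quad\text{for all states }p\ne0\text{ and all }\nu\in Co(G(p)). \tag{3}$$

*For any $\lambda\succeq0$ satisfying (3), the following hold under MGMW.*

*(a) There are constants $\epsilon,C>0$, depending only on the network and $\lambda$, such that for every initial state, every arrival sequence and every $T$,*

$$M(Q(T))\le\big[M(Q(0))-\epsilon T\big]^++CD_T. \tag{4}$$

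*Here $D_T$ is the least positive integer such that $\big\|\sum_{u=s+1}^t(A(u)-\lambda)\big\|\le D_T$ for all $0\le s\le t\le T$.*

*(b) The network is stable for i.i.d. arrivals with mean $\lambda$.*

*In particular, $\gamma^*\ge\sigma_M^L$.*

*Proof:* See Appendix A. ∎

As in the proof in [1], the rate lies strictly inside $\sigma_M^L\Lambda$. A single critically loaded queue shows that the boundary must be excluded. Part (a) also gives $Q(T)/T\to0$ for any arrivals whose time averages converge to $\lambda$, since then $D_T/T\to0$.

The companion result [1, Theorem 2] asserts instability just above any $\nu\in Co(\tilde{\mathsf R}_L)$. It is used there to bound $\gamma^*$ by $\sigma_M^U$, the infimum of the $\sigma$ such that $\nu\preceq\sigma\mu$ for some $L$, some such $\nu$, and some $\mu\in Co(\mathsf R_L)$. We prove it in the following restricted form.

**Theorem 2.** *Let $L$ be a candidate MW subset, and let $\nu=\sum_i\omega_ir_i$ be a convex combination of vectors in $\mathsf R_L$. Assume that*

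*(i) the schedule of each $r_i$ uses only links of $L$, and*

*(ii) the vectors $a_m$, $m\in L$, are linearly independent.*

*Then there is a $v\succeq0$, positive on $\mathcal E_L$, with the following property. For every $\delta>0$, some initial state and some i.i.d. arrivals with mean $\nu+\delta v$ make the queues grow linearly under MGMW. Consequently $\gamma^*\le\sigma$ whenever $\nu\preceq\sigma\mu$ with $\mu\in Co(\mathsf R_L)$.*

*Proof:* See Appendix B. ∎

The construction in [1, Appendix B] also relies on both conditions. It injects the packets of $r_i$ only through links of $L$, which presumes (i). It solves for the initial queues one multiuser link at a time, which presumes that the multiuser links of $L$ share no edge. By (F2), each of them then has an edge that lies in no other link of $L$, and this gives (ii).

## IV. PERFORMANCE OF MGMW IN TWO SAMPLE NETWORKS

The examples in this section explain the hypotheses above and are not used in the proofs. All point-to-point capacities are $1$, and we identify a schedule with its rate vector.

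### A. A Network Where Near Ties Matter

Take edges $1,\dots,7$, each interfering with its two neighbours in cyclic order. The only multiuser link is $\alpha=(1,2)$, with rates $(2/3,2/3)$.

Suppose that $\tilde{\mathsf R}_L$ contained only the choices made at states $p$ with $L(p)=L$. Then every $L$ would satisfy $\sigma$-local pooling for all $\sigma<1$. For $L=\{\alpha\}$ this holds because $W_\alpha(\mu)\le8/9=W_\alpha(a_\alpha)$. Any other $L$ contains point-to-point links, which are scanned first and form a union of paths by (F2). Take an endpoint of one path, together with its neighbour on that path if it has one. MGMW serves one of these edges at rate $1$, while no schedule gives them a total rate above $1$.

Nevertheless $\gamma^*\le7/8$. Let $v=(\frac34,\frac34,1,1,1,1,1)$ and

$$\nu=\tfrac28\{3,5,7\}+\tfrac18\{1,3,6\}+\tfrac18\{2,4,7\}+\tfrac48\{\alpha,5\}.$$

For each of these four schedules $r$ and every $s\ge0$, MGMW chooses $r$ at the state $sv+r$. Draw $r$ independently in each slot with the displayed probabilities, let $r+\delta v$ arrive, and start from one of the four vectors. The backlog left after service then grows by $\delta v$ per slot. The arrival rate is $\nu+\delta v$, and

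$$\nu=\tfrac38\{1,3,5\}+\tfrac38\{2,5,7\}+\tfrac18\{\alpha,4,6\}\in\tfrac78\Lambda .$$

### B. A Network Where Condition (i) Is Needed

Take six edges and two multiuser links: $\alpha=(1,2)$ with rates $(0.9,0.9)$, and $\beta=(3,4)$ with rates $(0.6,0.6)$. All pairs of edges interfere except $\{1,5\}$, $\{3,5\}$, $\{2,6\}$ and $\{4,6\}$. The schedules are these four pairs, $\{\alpha\}$ and $\{\beta\}$. Exchanging $1\leftrightarrow2$, $3\leftrightarrow4$ and $5\leftrightarrow6$ is a symmetry.

Let $L=\{\alpha,\beta,5,6\}$, which satisfies (ii). The state $(16,4,15,15,18,18)$ and its mirror image show that

$$\nu=\tfrac3{11}\{1,5\}+\tfrac3{11}\{2,6\}+\tfrac5{11}\{\beta\}=\tfrac3{11}(1,\dots,1)$$

belongs to $Co(\tilde{\mathsf R}_L)$. We claim that (3) holds whenever $\ell=\max_j\lambda_j<9/32$. Since $3/11<9/32$, Theorem 1 then gives stability at every rate near $\nu$.

Suppose that (3) fails at a state $p$, for a mixture with coefficients $x_\alpha,x_\beta,x_{15},x_{35},x_{26},x_{46}$. Every schedule in $G(p)$ contains a link of $L(p)$. Hence the last four coefficients are each at most $\ell$, and $1.8x_\alpha+x_{15}+x_{26}\le2\ell$. It follows that $x_\alpha+x_{15}\le14\ell/9$, and likewise with $x_{26}$ in place of $x_{15}$. There are two cases.

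- If $\beta\in L(p)$, then $p_3+p_4>p_1+p_2$, so by symmetry we may assume $p_4>p_2$. This forces $x_{26}=0$. The failure of (3) at $\beta$ gives $x_\beta+x_{35}+x_{46}\le2\ell$.
- If $\beta\notin L(p)$, then $x_\beta=0$. By (F2) and symmetry we may assume $2\notin L(p)$. Then $x_{26}=0$ or $6\in L(p)$, and either way $x_{26}+x_{46}\le\ell$.

In both cases the coefficients sum to at most $14\ell/9+2\ell<1$, a contradiction.

Thus [1, Theorem 2] fails in general if its direction of perturbation is fixed, as it is in the proof given there. If the direction may depend arbitrarily on the size of the perturbation, the statement is immediate, because the rate can be pushed outside $\Lambda$.

## V. CONCLUSIONS

We proved the bound $\gamma^*\ge\sigma_M^L$ for fixed-rate MGMW, with $\sigma_M^L$ as in Definition 1, by looking backward over one well-chosen time scale. The argument works directly on the queues and yields the sample path bound (4). We obtained the companion instability result only under conditions (i) and (ii). Whether $\gamma^*\le\sigma_M^U$ holds in every network is not settled here.

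# APPENDIX A

## PROOF OF THEOREM 1

We first choose the time scale. We then show that the maximum weight falls over that scale, and finally take expectations.

Call the hyperplanes $\{q:q_j=0\}$, for $j\in\mathcal E$, and $\{q:W_m(q)=W_n(q)\}$, for $m\ne n$, the *walls*.

**Lemma 1.** *For every $\epsilon\in(0,1]$ there is a $C_0$ with the following property. For every state $q$ and positive integer $D$, there are an integer $\tau\in[D/\epsilon,\,C_0D]$ and a state $p$ such that $\|p-q\|\le\epsilon\tau$ and every wall within distance $3\tau$ of $q$ contains $p$.*

*Proof:* Consider a nonempty family of walls with intersection $H$. The distance to $H$ and the largest distance to a wall of the family are both norms on $\mathbb R^{\mathcal E}/H$. There are finitely many families, so for some $\kappa\ge1$ the first is always at most $\kappa$ times the second.

Fix an integer $K\ge3\kappa/\epsilon$, and let $N$ be the number of walls. One of the $N+1$ disjoint intervals

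$$(3DK^{i-1},\,3DK^i],\qquad i=1,\dots,N+1,$$

contains none of the $N$ distances from $q$ to the walls. For this $i$ put $\tau=DK^i$, and let $C_0=K^{N+1}$.

The walls within $3\tau$ of $q$ are then within $3\tau/K$ of $q$. Let $p$ be the point of their intersection nearest to $q$, with $p=q$ if there are no such walls. Then $\|p-q\|\le3\kappa\tau/K\le\epsilon\tau$. Finally, $p$ is a state, because $p_j=0$ when $q_j\le3\tau$, and $p_j>0$ otherwise. ∎

*Proof of (3).* Let $L=L(p)$. Each vector of $\mathsf R$ is dominated on $\mathcal E_L$ by a vector of $\mathsf R_L$. To see this, delete the edges outside $\mathcal E_L$ from the links of its schedule, and extend the result to a schedule of the subnetwork. A multiuser link that loses one edge becomes a point-to-point link, whose rate is higher by (1).

Hence $\lambda\preceq\sigma\mu$ on $\mathcal E_L$ for some $\mu\in Co(\mathsf R_L)$. Since $\sigma<\sigma_M^L$, local pooling gives an $m\in L$ with $W_m(\lambda)\le\sigma W_m(\mu)<W_m(\nu)$.

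*Proof of (a).* Dividing all rates, arrivals and queue lengths by a large constant changes neither the choices of MGMW nor the form of (4). So assume $\|(c_j)_j\|+\|\lambda\|\le1$. Then each $W_m$, and hence $M$, is $1$-Lipschitz. With $D=D_T$, (2) gives, for $0\le s\le t\le T$,

$$\Big\|Q(t)-Q(s)-\sum_{u=s}^{t-1}(\lambda-d(u))\Big\|\le D,\qquad \|Q(t)-Q(s)\|\le t-s+D. \tag{5}$$

There are finitely many pairs $(L(p),G(p))$, and each $Co(G(p))$ is compact. The left side of (3) is therefore always at least $4\epsilon$, for some fixed $\epsilon\in(0,1]$.

Let $t\le T$ be the earliest time such that

$$M(Q(t))+\epsilon t\ge M(Q(T))+\epsilon T. \tag{6}$$

Apply Lemma 1 to $q=Q(t)$ and $D$, obtaining $\tau$ and $p$. We claim that $p=0$ or $t<\tau$.

Suppose not. Let $L=L(p)$, and consider a slot $s$ with $t-\tau\le s<t$. By (5), $\|Q(s)-q\|\le2\tau$. This has two consequences.

1. *The chosen vector $r(s)$ lies in $G(p)$.* The segment from $p$ to $Q(s)$ stays within $2\tau$ of $q$. A wall that meets it must contain $p$, so the wall either contains the segment or meets it only at $p$. Hence states on the segment arbitrarily close to $p$ rank the links exactly as $Q(s)$ does.
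2. *No service is wasted on $\mathcal E_L$.* For $j\in\mathcal E_L$ we have $p_j>0$ by (F1), so $q_j>3\tau$ by Lemma 1. Hence $Q_j(s)>\tau\ge c_j$, and $d_j(s)=r_j(s)$.

The average of $d(s)$ over these $\tau$ slots thus agrees on $\mathcal E_L$ with some $\nu\in Co(G(p))$. Choose $m\in L$ with $W_m(\nu-\lambda)\ge4\epsilon$. By (5) and $D\le\epsilon\tau$,

$$W_m(q)\le W_m(Q(t-\tau))-4\epsilon\tau+D\le M(Q(t-\tau))-3\epsilon\tau .$$

Since $W_m(p)=M(p)$ and $\|p-q\|\le\epsilon\tau$,

$$M(q)\le W_m(q)+2\epsilon\tau\le M(Q(t-\tau))-\epsilon\tau .$$

So the earlier time $t-\tau$ also satisfies (6). This contradiction proves the claim.

If $p=0$, then (6) gives $M(Q(T))\le M(q)\le\epsilon\tau\le C_0D$. If $t<\tau$, then (6) and (5) give

$$M(Q(T))+\epsilon T\le M(Q(0))+t+D+\epsilon t\le M(Q(0))+3C_0D .$$

In both cases (4) holds with $C=3C_0$.

*Proof of (b).* By the strong law of large numbers, $D_T/T\to0$ almost surely. Moreover $D_T/T\le1+\|\lambda\|+\frac1T\sum_{u=1}^T\|A(u)\|$, and these bounds are uniformly integrable. Hence $\mathbb E D_T/T\to0$.

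Given $\eta\in(0,1)$, fix $T$ with $C\,\mathbb ED_T\le\eta\epsilon T$. The set $B=\{q\succeq0:M(q)\le\epsilon T\}$ is bounded. Applying (4) from time $t$ onward, and conditioning on the history $\mathcal H_t$ up to that time, gives

$$\mathbb E\big[M(Q(t+T))-M(Q(t))\mid\mathcal H_t\big]\le\epsilon T\big(\eta-\mathbf 1\{Q(t)\notin B\}\big). \tag{7}$$

The rest is Foster's argument. Let $n^*$ be the first $n\ge1$ with $Q(nT)\in B$. Sum (7) over $t=iT$ with $0\le i<\min(n^*,n)$, and use $M\ge0$. This yields

$$(1-\eta)\,\epsilon T\,\mathbb E\min(n^*,n)\le M(Q(0))+\epsilon T,$$

and letting $n\to\infty$ proves (S1).

Now take expectations in (7) and sum over all $t<n$. The left side is at least $-\sum_{t<T}\mathbb EM(Q(t))$, which is finite and independent of $n$. Dividing by $n$ proves (S2). ∎

# APPENDIX B

## PROOF OF THEOREM 2

As in [4] and [1], the arrivals imitate a schedule that MGMW then selects. A single choice of offset replaces the case analysis in [1].

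Take a state $v$ with $L(v)=L$, and set its coordinates outside $\mathcal E_L$ to zero. This preserves $L(v)=L$, and $v$ is positive on $\mathcal E_L$ by (F1). By (ii), there is a vector $z$ supported on $\mathcal E_L$ such that

$$W_m(z)=-\tfrac12\|a_m\|^2\quad\text{for all }m\in L .$$

Choose $s_0$ so large that, for all $s\ge s_0$ and all $i$, we have $sv+z\succeq0$ and every link of $L$ outweighs every other link at the state $q=sv+z+r_i$. We show that the departure vector at $q$ is $r_i$.

Let $S$ be the schedule of $r_i$, so that $S\subseteq L$ by (i), and let $m\in L\setminus S$. By maximality, $m$ conflicts with some $n\in S$. Choose $n$ to share an edge with $m$ if possible. Links that share an edge with $m$ conflict with one another, so at most one of them is in $S$. Hence $W_m(r_i)=\langle a_m,a_n\rangle$, while $W_n(r_i)=\|a_n\|^2$. Therefore

$$W_n(q)-W_m(q)=\tfrac12\|a_n\|^2+\tfrac12\|a_m\|^2-\langle a_m,a_n\rangle=\tfrac12\|a_n-a_m\|^2>0 .$$

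So each link of $L\setminus S$ is scanned after a conflicting link of $S$. By induction along the scan, MGMW accepts exactly $S$ from $L$. By maximality of $S$, it then rejects every remaining link that contains an edge of $\mathcal E_L$. Since $q\succeq r_i$ and $q$ vanishes outside $\mathcal E_L$, the departure vector is $r_i$.

Let $i(1),i(2),\dots$ be independent with distribution $(\omega_i)$, and fix any $i(0)$. Put $Q(0)=s_0v+z+r_{i(0)}$ and $A(t)=r_{i(t)}+\delta v$. These arrivals are i.i.d. with mean $\nu+\delta v$, and by induction

$$Q(t)=(s_0+\delta t)v+z+r_{i(t)} .$$

The queues therefore grow linearly.

Finally, suppose that $\nu\preceq\sigma\mu$ with $\mu\in Co(\mathsf R_L)\subseteq\Lambda$. Choose $b>0$ with $v\in b\Lambda$. By convexity, $\nu+\delta v\in(\sigma+\delta b)\Lambda$. Letting $\delta\to0$ gives $\gamma^*\le\sigma$. ∎
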